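# FRAMES AND RIDGES: THE ASYMPTOTICALLY OPTIMAL ORDER OF DERIVATIVE-FREE METHODS FOR NONDEGENERATE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, asymptotically in the dimension \(n\), how fast a method using only exact function values can converge to a nondegenerate minimizer of a finite maximum of \(C^s\) functions, where \(s\ge3\) is fixed. Let the Clarke subdifferential at the minimizer have dimension \(p-1\), and let \(d=n+1-p\). The best worst-case R-order per evaluation is shown to be
\[
1+(2+o(1))\,\frac{\log\big(d+p/(d+1)\big)}{p\,(p+d^2)}\qquad(n\to\infty),
\]
uniformly in \(p\). This order is attained by a frame-based method which is told neither \(p\) nor which piece is active. No deterministic or randomized method does better, even when the pieces are strongly convex. The hardest minimizers have \(p\approx n/3\), where the order is \(1+(27/2+o(1))n^{-3}\log n\). Under known linear constraints the same results hold with \(n\) replaced by the dimension of the active face.

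**Key words.** derivative-free optimization, frame-based methods, nonsmooth optimization, order of convergence, lower bounds

**AMS subject classifications.** 90C56, 65K05, 65Y20

## 1. Introduction

This paper examines what nonsmoothness costs a derivative-free method in the final phase of its convergence. The problem is
\[
\min_{x\in\mathbb R^n}f(x),\tag{1.1}
\]
where, near its minimizer \(x^*\), the function \(f\) is the maximum of finitely many smooth pieces. The method sees only the number \(f(x)\).

Price and Coope [14] gave a template for frame-based methods which tolerates nonsmooth objectives and leaves room for arbitrary fast steps. They pointed out that known rate theorems need not apply to methods conforming to it. This raises two questions. How fast can such a method converge at a kink? Could any other use of function values be faster?

Optimal orders for a single smooth equation were studied by Brent, Winograd, and Wolfe [2] and by Kung and Traub [11]. For smooth systems, Shamanskii [15], Brown [3], and Brent [1] obtained high efficiency by reusing the Jacobian or by estimating only half of it. Reuse of difference Hessians is analyzed in [5]. For nonsmooth problems, Mifflin and Sagastizábal [13], Lewis and Wylie [12], and Gebken and Ulbrich [8] obtain superlinear convergence using derivatives. The derivative-free method of [9] has access to the individual pieces. These nonsmooth results do not determine the best order per evaluation.

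Lower bounds of nearly \(n^2\) exact values for Lipschitz convex minimization are due to Kerger [10] and, for randomized methods, to Zhang et al. [18]. Convex quadratics are treated in [6]. Those bounds concern a prescribed accuracy and do not limit the order of convergence on a fixed function.

Let \(x_1,x_2,\dots\) be all the points evaluated by a method, and put \(\delta_N=\min_{j\le N}f(x_j)-f(x^*)\). The lower and upper *efficiencies* \(e_-\) and \(e_+\) are the lower and upper limits of
\[
N^{-1}\log\log(3+1/\delta_N)\qquad(N\to\infty).
\]
Thus \(\exp(e_-)\) is the R-order per evaluation. Arithmetic is exact, and storage and computation are free. Each decision of a method is a Borel function of the earlier answers and of a random seed.

The class \(\mathcal F(n,p,s)\) is defined in section 2. Its members have \(C^s\) pieces and a nondegenerate minimizer at which the Clarke subdifferential [4] has dimension \(p-1\). Typically \(p\) pieces meet there along a ridge of dimension \(d\). Throughout,
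\[
d=n+1-p,\qquad W=\tfrac12p(p+d^2),\qquad E=p(d+1),\qquad R=W/E.\tag{1.2}
\]
Since \(2R=(d+1)+(n+3)/(d+1)-3\), we have \(\sqrt{n+3}-\frac32\le R\le\frac12(n+1)\).

**Theorem 1.1.** *There are absolute constants \(C_0\) and \(n_0\) such that the following hold for \(n\ge n_0\), \(1\le p\le n+1\), and every integer \(s\ge3\).*

(i) *Algorithm F of section 3 is deterministic, uses only values of \(f\), and is not given \(p\). On every \(f\in\mathcal F(n,p,3)\) it has*
\[
e_-\ge(\log R-\log\log n-C_0)/W.
\]

(ii) *For every deterministic or randomized method there is an \(f\in\mathcal F(n,p,s)\) on which, with probability one,*
\[
e_+\le(\log R+C_0\log\log n+C_0\log s)/W.
\]
*This \(f\) is the maximum of exactly \(p\) strongly convex \(C^s\) functions on \(\mathbb R^n\).*

For fixed \(s\) the optimal efficiency is therefore \((1+o(1))W^{-1}\log R\). Some cases follow.

| Minimizer | Optimal efficiency, up to a factor \(1+o(1)\) |
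|---|---|
| \(p\) fixed | \(2\log n/(pn^2)\) |
| \(p\sim\gamma n\), \(0<\gamma<1\) | \(2\log n/(\gamma(1-\gamma)^2n^3)\) |
| \(d\sim c\sqrt n\), \(c>0\) | \(\log n/((1+c^2)n^2)\) |
| \(d\sim n^\alpha\), \(0\le\alpha<1/2\) | \(2(1-\alpha)\log n/n^2\) |

The largest value of \(W\) is \((2/27+o(1))n^3\), at \(p\sim n/3\). Also \(\log R\sim\log n\) whenever \(W\) is of order \(n^3\), and always \(\log R\ge(\frac12-o(1))\log n\). Hence the worst case over \(p\) is \((27/2+o(1))n^{-3}\log n\). A ridge can thus be harder, by a factor of order \(n\), than both a smooth minimizer (\(p=1\)) and a vertex (\(p=n+1\)). Ridges are the subject of this paper, and the two end cases are included for completeness.

The number \(W\) counts half of a \(p\times p\) array of first derivatives, together with the Hessian of every piece along the ridge. Once these are known, a correction step costs \(O(E)\) evaluations. The lower bound shows that any method which gains digits much faster than such steps allow must have paid again for almost all \(W\) quantities.

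Section 2 constructs frames which separate the pieces. Section 3 describes the algorithm and proves part (i), and section 4 proves part (ii). Linear constraints are treated in section 5, and section 6 concludes the paper.

## 2. Ridges and aligned frames

The class \(\mathcal F(n,p,s)\) consists of the continuous functions on \(\mathbb R^n\) with bounded level sets and a unique global minimizer \(x^*\) which satisfies the following assumption.

**Assumption 2.1.** Near \(x^*\) we have \(f=\max_{i\in I}f_i\), where \(I\) is finite, each \(f_i\) is \(C^s\), \(f_i(x^*)=f(x^*)\), and the gradients \(g_i=\nabla f_i(x^*)\) are distinct. Moreover:

(a) the convex hull of the \(g_i\) contains \(0\) and has dimension \(p-1\);

(b) the affine hull of fewer than \(p\) of the \(g_i\) never contains \(0\); and

(c) if \(p\) of the \(g_i\) are affinely independent, and their weights \(\lambda_i\) satisfy \(\sum\lambda_i=1\) and \(\sum\lambda_ig_i=0\), then \(A=\sum\lambda_i\nabla^2f_i(x^*)\) is positive definite on \(U=\{u:g_i^Tu=0\ \forall i\in I\}\).

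The space \(U\) has dimension \(d\). When \(|I|=p\) these are the usual conditions of affine independence, strict complementarity, and second order sufficiency. Larger sets \(I\) allow for \(\ell_1\) penalty functions, which have \(2^{p-1}\) active pieces.

In this section and the next, implied constants depend only on \(f\) and \(n\), and all assertions are for sufficiently small \(\eta>0\).

In [14] frames are aligned with known constraints. Here they are aligned with the unknown pieces, and their directions need not form a positive basis. Directions \(w_1,\dots,w_p=O(1)\) are called *aligned at level \(\eta\)* if the pieces can be numbered so that \(g_1,\dots,g_p\) are affinely independent and
\[
(g_i-g_l)^Tw_i\ge c\,\eta^{1/16}\qquad(1\le i\le p,\ l\in I,\ l\ne i),\tag{2.1}
\]
where \(c=c(f)>0\). They are then aligned at all smaller levels.

**Lemma 2.2.** *Let (2.1) hold, let \(0<\epsilon\le\eta^{1/2}\), and let \(\rho\) be \(\epsilon^{3/4}\) or \(2\epsilon^{3/4}\). If \(y-x^*=O(\epsilon)\), then \(f(y+\rho w_i)=f_i(y+\rho w_i)\).*

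*Proof.* For \(l\ne i\), the value of \(f_i-f_l\) at this point is
\[
\rho(g_i-g_l)^Tw_i+O(\epsilon+\rho^2)\ge\rho\big(c\eta^{1/16}-O(\eta^{1/8})\big)>0.\qquad\square
\]

Aligned directions are found using a least norm construction, in the spirit of Wolfe [17].

**Procedure A** (input \(x,\eta\)). Set \(\tau=\eta^{1/(16n)}\) and \(\bar g_0=0\). For \(i=1,\dots,n+1\) do the following.

1. Set \(w_i=(\tau,\tau^2,\dots,\tau^n)^T-\bar g_{i-1}\).
2. Form the forward difference gradient \(\hat g_i\) of \(f\) at \(x+\eta^{3/4}w_i\), with step \(\eta\).
3. Let \(\bar g_i\) be the point of least norm in the affine hull of \(\hat g_1,\dots,\hat g_i\). If \(|\bar g_i|\le\eta^{1/2}\), return \(w_1,\dots,w_i\).

**Lemma 2.3.** *If \(|x-x^*|\le3\eta\), then Procedure A uses \(p(n+1)\) evaluations and returns exactly \(p\) directions, aligned at level \(\eta\).*

*Proof.* Let \(i\le p\). Assume that \(\hat g_l=g_l+O(\eta^{3/4})\) for \(l<i\), and that these \(g_l\) are affinely independent. Then \(\bar g_{i-1}=g^*+O(\eta^{3/4})\), where \(g^*\) is the least norm point of their affine hull (\(g^*=0\) if \(i=1\)).

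The inner product of \((\tau,\dots,\tau^n)^T-g^*\) with a difference of two distinct gradients is a nonzero polynomial in \(\tau\) of degree at most \(n\). Only finitely many such polynomials occur, so each has modulus at least a constant times \(\tau^n=\eta^{1/16}\). Hence one piece, which we number \(i\), satisfies (2.1). Lemma 2.2 gives \(\hat g_i=g_i+O(\eta^{3/4})\).

If \(i>1\), then \(g^*\ne0\) by (b). Every gradient in the earlier affine hull then has inner product \(-|g^*|^2+o(1)\) with \(w_i\), whereas \(g_i^Tw_i\ge0\) by (a). So \(g_i\) lies outside that hull, which completes the induction. Finally, \(|\bar g_i|\) is bounded away from zero for \(i<p\) by (b), and \(\bar g_p=O(\eta^{3/4})\) by (a). \(\square\)

From now on \(\lambda_i\) and \(A\) refer to the \(p\) pieces found. Averaging with the weights \(\lambda_i\) shows that, for any vector \(v\) and scalar \(t\),
\[
g_i^Tv=t+O(\theta)\quad(i\le p)\qquad\Longrightarrow\qquad\operatorname{dist}(v,U)=O(\theta).\tag{2.2}
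\]

## 3. The algorithm

### 3.1. Sweeps

The vectors \(a_i=(g_i,-1)\in\mathbb R^{n+1}\), \(i\le p\), are linearly independent. Linear systems with these rows are solved by the device of Brown [3] and Brent [1]. Suppose \(v_1,\dots,v_p=O(1)\) satisfy, for a small \(r\),
\[
a_i^Tv_i=1+O(r),\qquad a_l^Tv_i=O(r)\quad(l<i).\tag{3.1}
\]
A *sweep* with residual functions \(\psi_1,\dots,\psi_p\) starts from \(\omega=(y,t)=0\). It replaces \(\omega\) by \(\omega-\psi_i(\omega)v_i\) for \(i=1,\dots,p\) in turn.

**Lemma 3.1.** *Let \(\alpha_i=O(\gamma)\) and \(\nu\le\gamma\). Suppose \(\psi_i(\omega)=\alpha_i+a_i^T\omega+O(\nu)\) whenever \(\omega=O(\gamma)\). Then the sweep ends with \((y,t)=O(\gamma)\) and*
\[
\alpha_i+g_i^Ty-t=O(r\gamma+\nu)\quad(i\le p),\qquad t=\sum\lambda_i\alpha_i+O(r\gamma+\nu).
\]

*Proof.* Each update has size \(O(\gamma)\). By (3.1), update \(i\) reduces \(\alpha_i+a_i^T\omega\) to \(O(r\gamma+\nu)\), and each later update changes it by \(O(r\gamma)\). Averaging with the weights \(\lambda_i\) gives the formula for \(t\). \(\square\)

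A sweep thus forms \(\sum\lambda_i\alpha_i\) from one residual per piece, without the multipliers ever being computed.

### 3.2. Cycles

Let \(\mu=2+\lfloor R/\log(n+2)\rfloor\). The method computes \(d\), \(R\), and \(\mu\) from the number of directions returned by Procedure A.

**Procedure B** (input \(x,\eta,w_1,\dots,w_p\)). Set \(r=\eta^{3/4}\) and \(b_i=x+rw_i\).

1. For \(i=1,\dots,p\), choose an orthonormal basis of \(\{v_1,\dots,v_{i-1}\}^\perp\subseteq\mathbb R^{n+1}\). Let \(\pi_i\) be the vector in this subspace whose component along each basis member \((y,t)\) is \((f(b_i+\eta y)-f(b_i))/\eta-t\). Set \(v_i=\pi_i/|\pi_i|^2\).

2. Choose an orthonormal basis of \(\{v_1,\dots,v_p\}^\perp\). Delete the last coordinate of each member to obtain \(Z=[z_1,\dots,z_d]\).

3. For \(1\le j\le l\le d\), let \(B_{jl}=B_{lj}\) be the final \(t\) of the sweep with
\[
\psi_i(y,t)=\frac{f(b_i+\eta z_j+\eta z_l+\eta^2y)-f(b_i+\eta z_j)-f(b_i+\eta z_l)+f(b_i)}{\eta^2}-t.
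\]

4. Set \(\epsilon=\eta^{1/2}\) and perform (a)–(d) \(5\mu\) times. For the current \(\epsilon\), write
\[
F_i(y)=2f(y+\epsilon^{3/4}w_i)-f(y+2\epsilon^{3/4}w_i),\qquad D_i(y,v)=\frac{F_i(y+\epsilon^2v)-F_i(y)}{\epsilon^2}.
\]

   (a) Sweep with \(\psi_i=F_i(x+y)-f(x)-t\), and set \(x'=x+y\).

   (b) For each \(j\le d\), sweep with \(\psi_i=D_i(x',z_j+y)-t\), obtaining \(t_j\). Set \(x''=x'-ZB^{-1}(t_1,\dots,t_d)^T\).

   (c) For each \(j\le d\), sweep with \(\psi_i=D_i(x'',z_j+y)-t\), and replace \(z_j\) by \(z_j+y\).

   (d) Replace \(x\) by \(x''\) and \(\epsilon\) by \(\eta^{1/5}\epsilon\).

5. Return \((x,\eta^\mu)\).

**Lemma 3.2.** *Let \(|x-x^*|\le3\eta\) and let the directions be aligned at level \(\eta\). Then Procedure B returns a point within \(\eta^\mu\) of \(x^*\). It uses at most \(W+(3+40\mu)E\) evaluations.*

*Proof.* By Lemma 2.2, every value used with index \(i\) in steps 1 and 3 is a value of \(f_i\). The components in step 1 equal \(a_i^T(y,t)+O(r)\). By induction \(\pi_i\) is within \(O(r)\) of the \(i\)th Gram–Schmidt vector of \(a_1,\dots,a_p\), which gives (3.1). The common null space of the \(a_i\) is \(U\times\{0\}\), so \(\operatorname{dist}(z_j,U)=O(r)\) and \(Z^TZ=I+O(r)\).

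In step 3, Taylor's theorem gives \(\psi_i=z_j^T\nabla^2f_i(x^*)z_l+a_i^T(y,t)+O(r)\). Lemma 3.1 with \(\gamma=1\) yields \(B=Z^TAZ+O(r)\). Hence \(B^{-1}=O(1)\) by Assumption 2.1(c).

We show that each repetition in step 4 preserves the conditions
\[
|x-x^*|\le\epsilon,\qquad\operatorname{dist}(z_j,U)\le\epsilon,\qquad B=Z^TAZ+O(\eta^{1/2}),\tag{3.2}
\]
which hold initially. Lemma 2.2 and the \(C^3\) smoothness of \(f_i\) show that, for \(y-x^*=O(\epsilon)\) and \(v=O(1)\),
\[
F_i(y)=f_i(y)+O(\epsilon^{3/2}),\qquad D_i(y,v)=\nabla f_i(y)^Tv+O(\epsilon^{3/2}).
\]
Lemma 3.1 therefore applies to each sweep with \(\gamma=\epsilon\) and \(\nu=\epsilon^{3/2}\). Its error term is \(O(\theta)\), where \(\theta=\eta^{1/4}\epsilon\).

In (a), \(\alpha_i=f_i(x)-f(x)\). The numbers \(g_i^T(x'-x^*)\) thus agree to within \(O(\theta)\). By (2.2) and (3.2), \(x'-x^*=Zu+O(\theta)\) for some \(u=O(\epsilon)\).

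In (b), \(\alpha_i=\nabla f_i(x')^Tz_j\), and so \(t_j=z_j^TA(x'-x^*)+O(\theta)\). Hence \((t_j)_j=Bu+O(\theta)\) and \(x''-x^*=O(\theta)\).

In (c), \(\alpha_i=g_i^Tz_j+O(\theta)\), and (2.2) puts the new \(z_j\) within \(O(\theta)\) of \(U\). The change in \(Z\) is \(O(\epsilon)\). Since \(O(\theta)\le\eta^{1/5}\epsilon\), condition (3.2) is preserved. The final value of \(\epsilon\) is \(\eta^{\mu+1/2}\).

Step 1 uses \(p+pd+p(p+1)/2\) values, and step 3 uses \(pd+pd(d+1)/2\) new ones. The sum is at most \(W+3E\). Each repetition in step 4 uses at most \(1+2p+8pd\le8E\) values. \(\square\)

### 3.3. The complete method

A *run* from \((x,\eta)\) executes Procedure A once and then Procedure B \(n\) times in succession. It returns \((x^+,\eta^+)\), where \(\eta^+=\eta^{\mu^n}\). A run *fails* if Procedure A does not return or if some operation is undefined.

Let \(\bar x\) always denote the lowest point evaluated so far. A *stage* performs a run from the current pair \((x,\eta)\). The pair \((x^+,\eta^+)\) is accepted if the run does not fail and
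\[
|x^+-x|\le2\eta,\qquad f(x^+)\le f(\bar x)+\sqrt{\eta^+}.\tag{3.3}
\]
Otherwise there is a *restart*: \(x\) becomes \(\bar x\), and \(\eta\) becomes the next term of a fixed sequence listing each of \(\frac14,\frac18,\frac1{16},\dots\) infinitely often.

**Algorithm F.**

1. Evaluate \(f\) at an initial point \(x\). Set \(\eta=1/4\), \(h=1\), and \(k=1\).
2. Perform \(k\) stages.
3. Evaluate \(f\) at the \(k\)th member of a fixed sequence dense in \(\mathbb R^n\).
4. Evaluate \(f\) on the frame \(\{\bar x\pm he_j:1\le j\le n\}\). Halve \(h\) if no frame point is more than \(h^2\) lower than the frame's center.
5. Increment \(k\) and go to step 2.

This conforms to Template D of [14], with steps 2 and 3 as its arbitrary finite process. Step 3 plays the role of the dense search in [14, Theorem 4.6]. It is used only to ensure \(\bar x\to x^*\).

*Proof of Theorem 1.1(i).* Step 3 gives \(f(\bar x)\to f(x^*)\), and so \(\bar x\to x^*\).

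Suppose there are infinitely many restarts. Fix a sufficiently small \(\eta\) from the restart sequence. Some restart uses this \(\eta\) and has \(|x-x^*|\le\eta\). By Lemmas 2.3 and 3.2, every later run has \(|x^+-x^*|\le\eta^+\) and satisfies (3.3). This is a contradiction.

After the last restart \(\eta^+\le\eta/4\) at every stage. By (3.3), \(x\) converges to a limit \(x^\infty\) with \(|x-x^\infty|\le3\eta\) and \(f(x^\infty)\le f(x^*)\). Hence \(x^\infty=x^*\), and the two lemmas apply to all sufficiently late stages.

Each such stage increases \(\log\log(1/\eta)\) by \(n\log\mu\) and leaves \(\delta_N=O(\eta)\). Since \(p(n+1)\le2W\), it uses at most
\[
1+2W+n\big(W+(3+40\mu)E\big)\le nW(1+C/\log n)
\]
evaluations, where \(C\) is absolute. Steps 3 and 4 use a vanishing fraction of all evaluations. The result follows from \(\log\mu\ge\log R-\log\log(n+2)\). \(\square\)

## 4. The lower bound

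The main work is a bound for maxima of random quadratics. It is then applied at infinitely many scales. We assume \(d\ge1\) until the last paragraph of this section.

### 4.1. Maxima of quadratics

Let \(\mathcal P\) be the space of polynomials of degree at most two on \(\mathbb R^n\), with a Euclidean norm. Let \(c_1,\dots,c_p\) be the vertices of a simplex centered at \(0\), spanning a subspace \(V\) of dimension \(p-1\). Put \(q_i^0(x)=c_i^Tx+\frac12|x|^2\), and let the columns of \(Z_0\) be an orthonormal basis of \(V^\perp\).

For \(q\in\mathcal P^p\) near \(q^0\), consider the \(E\) equations
\[
q_l(x)=t,\qquad Z^T\nabla q_l(x)=0\qquad(l=1,\dots,p).\tag{4.1}
\]
The unknowns are \(x\), \(t\), and an \(n\times d\) matrix \(Z\) for which \(Z-Z_0\) has its columns in \(V\). There are \(n+1+d(p-1)=E\) of them. At \(q^0\) a solution is \((0,0,Z_0)\).

The homogeneous linearized equations there are \(c_l^T\dot x=\dot t\) and \(\dot Z^Tc_l+Z_0^T\dot x=0\). Averaging over \(l\) gives \(\dot t=0\) and \(Z_0^T\dot x=0\), and then \(\dot x=0\) and \(\dot Z=0\). So (4.1) defines smooth semialgebraic functions \(x^*(q)\) and \(Z(q)\) near the closure of a small open ball \(\mathcal O\) about \(q^0\).

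The gradients \(\nabla q_l(x^*)\) lie in the \((p-1)\)-dimensional space \(\ker Z^T\) and are close to the \(c_l\). Hence, if \(\mathcal O\) is small, \(x^*\) minimizes \(\max_lq_l\) and satisfies Assumption 2.1. The weights \(\lambda_l\) are bounded away from zero, and
\[
B=Z^T\Big(\sum\lambda_l\nabla^2q_l\Big)Z
\]
is uniformly positive definite. For \(h\in\mathcal P\), write \(\Lambda h=Z^T\nabla h(x^*)\).

Let \(\dot x\) and \(\dot Z\) be the derivatives of \(x^*\) and \(Z\) in a direction \(\dot q\) with \(\dot q_l(x^*)=0\) for all \(l\). Differentiating the first equations of (4.1) and averaging shows that \(\dot x\) lies in the range of \(Z\). Differentiating the second equations, and then averaging, gives
\[
\dot Z^T\nabla q_l(x^*)+Z^T\nabla^2q_l\,\dot x+\Lambda\dot q_l=0,\qquad\dot x=-ZB^{-1}\sum\lambda_l\Lambda\dot q_l.\tag{4.2}
\]

A *scheme* makes \(m\) adaptively chosen measurements and then outputs a point \(\hat x\). Each measurement is the value of an arbitrary linear functional of a single piece \(q_i\).

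**Theorem 4.1.** *Let the positive integers \(L\) and \(m\) satisfy*
\[
m\Big(1+\frac{d+p/d}{L}\Big)<\Big(1-\frac1L\Big)W-2E,\tag{4.3}
\]
*and put \(M=3L+6\). Let \(q=\bar q+\eta\zeta\), where \(\bar q\) is fixed and \(\zeta\) is standard Gaussian on \(\mathcal P^p\). Then, for \(0<\eta<\eta_0\), every scheme has*
\[
\Pr\big(q\in\mathcal O,\ |\hat x-x^*(q)|\le\eta^M\big)\le C\eta\log(1/\eta).
\]
*Here \(C\) and \(\eta_0>0\) depend only on \(n,p,L,m\).*

The proof occupies the next two subsections, in which \(\epsilon=\eta^M\) and constants depend only on \(n,p,L,m\).

### 4.2. A sensitivity inequality

Let \(N_{ij}\subseteq\mathcal P\) be the common kernel of those of the first \(j\) measurements which were made on piece \(i\). Given the first \(j\) answers, \(q\) is a known vector plus \(\eta\) times a standard Gaussian on \(\prod_iN_{ij}\). This standard fact [16] follows by induction, because each functional is fixed by the earlier answers.

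For \(q\in\mathcal O\) put \(N^0_{ij}=\{h\in N_{ij}:h(x^*)=0\}\). Define positive definite \(d\times d\) matrices \(G_{ij}\) by
\[
v^TG_{ij}v=\|v\|_{ij}^2=\max\{(v^T\Lambda h)^2:h\in N^0_{ij},\ |h|\le1\}+\epsilon^2|v|^2.
\]
The norm \(\|v\|_{ij}\) measures the remaining uncertainty in the slope of piece \(i\) along \(Zv\). The matrices \(G_{i0}\) and their inverses are bounded. A measurement on piece \(i\) subtracts a positive semidefinite matrix of rank at most one from that piece's matrix. It leaves the other matrices unchanged.

Three facts from semialgebraic geometry are used [7].

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open subset of an affine space is \(C^1\) off a closed null set.
- For a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals. On each interval the function is \(C^1\), monotone, and of constant sign.

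**Lemma 4.2.** *Let \(q\) be a fixed vector plus \(\eta\) times a standard Gaussian on a subspace \(N\subseteq\mathcal P^p\). Let \(\varphi:\mathcal O\to\mathbb R\) belong to a fixed semialgebraic family. Outside an event of probability \(O(\eta\log(1/\eta))\), if \(q\in\mathcal O\) and \(|\varphi(q)|\le1/\epsilon\), then*
\[
|D\varphi(q)[\dot q]|\le\eta^{-2}(|\varphi(q)|+\epsilon)|\dot q|\qquad\forall\dot q\in N.
\]

*Proof.* Consider a line parallel to a member \(e\) of an orthonormal basis of \(N\). By the third fact, the integral of \(|\partial_e\varphi|/(|\varphi|+\epsilon)\) over the part of the line where \(q\in\mathcal O\) and \(|\varphi|\le1/\epsilon\) is \(O(\log(1/\epsilon))\). The Gaussian density on the line is at most \(1/\eta\). Hence this ratio, restricted to that event, has expectation \(O(\eta^{-1}\log(1/\eta))\). Summing over the basis and applying Markov's inequality gives the result. \(\square\)

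**Lemma 4.3.** *Outside an event of probability \(O(\eta\log(1/\eta))\), the following hold whenever \(q\in\mathcal O\) and \(|\hat x-x^*|\le\epsilon\). First,*
\[
G_{im}\preceq C\eta^{2M-4}I\qquad\forall i.\tag{4.4}
\]
*Second, for all \(i,j\), all \(v\in\mathbb R^d\), all \(\dot q\in\prod_lN^0_{lj}\), and all \(h\in N^0_{ij}\) with \(\Lambda h=0\),*
\[
\big|(Zv)^T\nabla^2h\,\dot x+\nabla h(x^*)^T\dot Zv\big|\le C\eta^{-2}\|v\|_{ij}|h|\,|\dot q|.\tag{4.5}
\]

*Proof.* Condition on all \(m\) answers, and apply Lemma 4.2 to the coordinates of \(x^*(q)-\hat x\). This gives \(|\dot x|\le C\eta^{-2}\epsilon|\dot q|\) on \(\prod_lN_{lm}\). Take \(\dot q_i\in N^0_{im}\) and all other components zero. Then (4.2) yields (4.4).

Now condition on the first \(j\) answers. Select an orthonormal eigenbasis \(v_1(q),\dots,v_d(q)\) of \(G_{ij}\), semialgebraically in \(q\), \(\epsilon\), and the projector onto \(N_{ij}\). Let \(\varphi_a(q)\in N^0_{ij}\) represent the functional \(h\mapsto v_a^T\Lambda h\) on \(N^0_{ij}\). Then \(|\varphi_a|\le\|v_a\|_{ij}=O(1)\).

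Two functionals on \(N_{ij}\) which agree on \(N^0_{ij}\) differ by a multiple of evaluation at \(x^*\). Hence there is a semialgebraic scalar \(\sigma_a(q)\) with
\[
\langle\varphi_a(q),h\rangle=\nabla h(x^*)^TZv_a+\sigma_ah(x^*)\qquad\forall h\in N_{ij}.
\]
Almost surely all these functions are differentiable along \(\prod_lN_{lj}\). With \(h\) held fixed, the derivative of the right-hand side in the direction \(\dot q\) is
\[
(Zv_a)^T\nabla^2h\,\dot x+\nabla h(x^*)^T\dot Zv_a+\dot v_a^T\Lambda h+\dot\sigma_ah(x^*)+\sigma_a\nabla h(x^*)^T\dot x.
\]
For \(h\) and \(\dot q\) as in (4.5) the last three terms vanish. The final one does so because \(\dot x\) lies in the range of \(Z\).

Lemma 4.2, applied to the coordinates of \(\varphi_a\), now gives (4.5) for \(v=v_a\). The \(v_a\) are orthogonal for \(\|\cdot\|_{ij}\), so linearity gives (4.5) for every \(v\). Only a bounded number of exceptional events has been used. \(\square\)

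Inequality (4.5) says that a slope along the unknown ridge can be accurately known only if its variation under the remaining motions of the ridge is also known.

### 4.3. Counting the known derivatives

To prove Theorem 4.1 it suffices to show that (4.4) and (4.5) cannot both hold when \(\eta\) is small. Suppose they hold along a sequence \(\eta\to0\), for some points \(q\in\mathcal O\) and some lists of measurements. By passing to subsequences we may take all indices, index sets, and dimensions below to be constant. We may also take all bounded vectors and all subspaces to converge.

Let \(m_i\) be the number of measurements on piece \(i\), and let \(\mathcal N_i\) be the limit of \(\{h\in N^0_{im}:\Lambda h=0\}\). At the limit, \(\mathcal N_i\) has codimension at most \(m_i\) in \(\{h:h(x^*)=0,\ \Lambda h=0\}\). Define

- \(\kappa_i\) as the codimension of \(\{\nabla h(x^*):h\in\mathcal N_i\}\) in \(\ker Z^T\), and
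- \(\kappa_i'\) as the codimension of \(\{\nabla^2h:h\in\mathcal N_i,\ \nabla h(x^*)=0\}\) in the symmetric matrices.

Their sum is the codimension of \(\mathcal N_i\), so
\[
\kappa_i+\kappa_i'\le m_i.\tag{4.6}
\]

**Lemma 4.4.** \(\displaystyle\sum_i(\kappa_i+d)\ge\binom p2\Big(1-\frac2M\Big)-\frac{3mp}{dM}\).

*Proof.* First we show that piece \(i\) cannot be far ahead of many other pieces. Fix \(i\), \(j\), and a nonzero \(v\), which may depend on \(\eta\). Put \(\tau=\eta^{-3}\|v\|_{ij}\) and \(J=\{l:\|v\|_{lj}>\tau\}\). The claim is that
\[
|J|\le\kappa_i+d.\tag{4.7}
\]

Since \(\tau\ge\eta^{-3}\epsilon|v|\), each \(l\in J\) has an \(h_l\in N^0_{lj}\) with \(|h_l|\le2\) and \(v^T\Lambda h_l=\tau\). Take \(\dot q_l=\xi_lh_l\) for \(l\in J\), and set \(\dot q_l=0\) and \(\xi_l=0\) otherwise. Impose the \(d\) linear conditions \(\sum_{l\in J}\lambda_l\xi_l\Lambda h_l=0\).

By (4.2), \(\dot x=0\), and the vector \(y=\dot Zv/\tau\in V\) satisfies \(\nabla q_l(x^*)^Ty=-\xi_l\) for all \(l\). These perturbations tilt the ridge without moving the minimizer. The vectors \(y\) fill a subspace of \(V\) of dimension at least \(|J|-d\), and \(|\dot q|\le C|y|\). Inequality (4.5) gives
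\[
|\nabla h(x^*)^Ty|\le C\eta|h|\,|y|
\]
for all \(h\in N^0_{im}\) with \(\Lambda h=0\). The limiting subspace therefore annihilates the gradients of \(\mathcal N_i\). As \(V\) is complementary to the range of \(Z\), (4.7) follows.

Now define
\[
\Psi_i(j)=\log\det G_{ij}^{-1},\qquad\Psi_{il}(j)=\log\det\big(G_{ij}^{-1}+G_{lj}^{-1}\big)\quad(l\ne i),
\]
and put \(\beta=\log(1/\eta)\). All these quantities start at \(O(1)\). Since \(G_{im}\succeq\epsilon^2I\), the total increase of \(\Psi_i\) is at most \(2dM\beta+O(1)\). By (4.4), the total increase of \(\Psi_{il}\) is at least \(2d(M-2)\beta-O(1)\).

Suppose measurement \(j\) is on piece \(i\). Then \(G_{ij}^{-1}=G_{i,j-1}^{-1}+vv^T\) for some \(v\), and \(vv^T\preceq G_{ij}^{-1}\) gives \(\|v\|_{ij}\le1\). The increase of \(\Psi_i\) is \(\log(1+\|v\|_{i,j-1}^2)\). The increase of \(\Psi_{il}\) is
\[
\log\Big(1+v^T\big(G_{i,j-1}^{-1}+G_{lj}^{-1}\big)^{-1}v\Big)\le\log\Big(1+\min\{\|v\|_{i,j-1}^2,\|v\|_{lj}^2\}\Big).
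\]
This never exceeds the increase of \(\Psi_i\). By (4.7), it is at most \(\log(1+\eta^{-6})\) for all but \(\kappa_i+d\) values of \(l\). Summing over all measurements and all unordered pairs gives
\[
\binom p2\,2d(M-2)\beta\le2dM\beta\sum_i(\kappa_i+d)+6mp\beta+O(1).
\]
Divide by \(2dM\beta\) and let \(\eta\to0\). \(\square\)

**Lemma 4.5.** \(\kappa_i'\ge\frac12d(d-1)-dm_i/L\) *for every \(i\).*

*Proof.* In this proof time counts only the measurements on piece \(i\), and \(G\) is that piece's matrix. For \(1\le\ell\le L+1\), consider the number of eigenvalues of \(G\) which are at most \(\eta^{6\ell}\). It starts at \(0\) and, by (4.4), ends at \(d\). By interlacing it rises by zero or one at each step. Let \(t_a(\ell)\) be the first time it equals \(a\).

The times \(t_a(\ell)\) are nondecreasing in \(a\) and \(\ell\), and lie in \([0,m_i]\). Hence for some \(\ell\le L\) the delays \(\Delta_a=t_a(\ell+1)-t_a(\ell)\) satisfy
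\[
\sum_{a=1}^d\Delta_a\le dm_i/L.
\]
At time \(t_a(\ell+1)\), let \(S_a\) be spanned by the eigenvectors with eigenvalues at most \(\eta^{6\ell+6}\). Let \(T_a\) be spanned by those with eigenvalues above \(\eta^{6\ell}\). Then \(\dim S_a=a\) and \(\dim T_a\ge d-a-\Delta_a\). Choose orthonormal vectors \(v_1,\dots,v_d\) with \(v_a\in S_a\).

Let \(u\in T_a\) be a unit vector. At time \(t_a(\ell+1)\), the space \(N^0\) of piece \(i\) contains an \(h'\) with \(|h'|\le2\) and \(\Lambda h'=\eta^{3\ell}u\). Since \(G\) decreases with time, \(|v_b^T\Lambda h'|\le2\eta^{3\ell+3}\) for \(b\le a\). In the limit, therefore,
\[
T_a\perp v_1,\dots,v_a.\tag{4.8}
\]

Take \(\dot q_i=h'\) and all other components zero. By (4.2), \(\dot x=-\lambda_i\eta^{3\ell}ZB^{-1}u\) and \(\dot Z=O(\eta^{3\ell})\). Apply (4.5) with \(v=v_a\), divide by \(\eta^{3\ell}\), and pass to the limit. For every \(h\in\mathcal N_i\) with \(\nabla h(x^*)=0\) this gives
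\[
v_a^T(Z^T\nabla^2h\,Z)B^{-1}u=0\qquad\forall u\in T_a.
\]
Thus \(\nabla^2h\) is orthogonal, in the trace inner product, to every matrix
\[
Z\big(XB^{-1}+B^{-1}X^T\big)Z^T,\qquad X=\sum_av_au_a^T,\quad u_a\in T_a.
\]

The map from \((u_1,\dots,u_d)\) to this matrix is injective. Indeed, if the matrix vanishes, then \(B^{1/2}XB^{-1/2}\) is skew-symmetric. It is also nilpotent by (4.8), and so it is zero. Hence \(\kappa_i'\ge\sum_a\dim T_a\), which gives the result. \(\square\)

*Proof of Theorem 4.1.* Sum (4.6) over \(i\), and use the two lemmas and \(M\ge3L\). This gives
\[
m\Big(1+\frac{d+p/d}{L}\Big)\ge W-\frac p2-\frac{3pd}2-\frac{p^2}{3L}\ge\Big(1-\frac1L\Big)W-2E,
\]
contrary to (4.3). So for small \(\eta\) the event in the theorem is contained in the exceptional event of Lemma 4.3. \(\square\)

### 4.4. Infinitely many scales

We allow the method a stronger kind of query. It names a point \(x\) and up to \(n+1\) quantities, each being the value or a directional derivative of one piece at \(x\). The answer is the largest of these quantities and the first index attaining it. An evaluation of \(f\) is a special case.

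*Proof of Theorem 1.1(ii).* Take \(L=\lceil R\log R\rceil\), \(M=3L+6\), and \(m=\lfloor W(1-5/\log R)\rfloor\). Since \(d+p/d\le4R\), the left side of (4.3) is at most \(W(1-1/\log R)\). The right side is at least \(W(1-3/R)\). So (4.3) holds for \(n\ge n_0\).

*Construction of \(f\).* Choose a small \(r_1>0\), and set \(\eta_b=r_b^{s+1}\) and \(r_{b+1}=\eta_b^M\) for \(b\ge1\). Let \(\zeta^1,\zeta^2,\dots\) be independent standard Gaussians on \(\mathcal P^p\), each conditioned to have norm at most one. Put \(q^b=q^{b-1}+\eta_b\zeta^b\). For small \(r_1\), all \(q^b\) and their limit \(q^\infty\) lie in \(\mathcal O\).

Let \(\mathcal B_b\) be the open ball of radius \(r_b\) about \(x^*(q^{b-1})\). Consecutive centers differ by \(O(\eta_b)\). Hence \(\mathcal B_{b+1}\) lies within distance \(r_b/4\) of the center of \(\mathcal B_b\).

Let \(\chi\) be a smooth function supported in the open unit ball and equal to one on the ball of radius \(1/2\). Define \(f=\max_if_i\), where
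\[
f_i(x)=q_i^0(x)+\sum_{b\ge1}\eta_b\,\chi\Big(\frac{x-x^*(q^{b-1})}{r_b}\Big)\zeta_i^b(x).\tag{4.9}
\]
The \(b\)th term has \(C^s\) norm \(O(r_b)\), so each \(f_i\) is \(C^s\) and strongly convex. Near \(x^*=x^*(q^\infty)\) the \(b\)th partial sum equals \(q_i^b\). Therefore \(f_i\) and \(q_i^\infty\) agree to second order at \(x^*\), and \(f\in\mathcal F(n,p,s)\). Points outside \(\mathcal B_b\) are at least \(r_b/2\) from \(x^*\), so strong convexity gives
\[
f(x)-f(x^*)\ge c\,r_b^2\qquad\forall x\notin\mathcal B_b.\tag{4.10}
\]

*The cost of one scale.* Let \(T_b\) be the number of the first query made in \(\mathcal B_b\). Condition on the seed and on \(\zeta^1,\dots,\zeta^{b-1}\). These determine \(T_b\); suppose it is finite.

Until a query falls in \(\mathcal B_{b+1}\), the terms of (4.9) beyond the \(b\)th affect no answer. Without those terms, each named quantity is a known constant plus a linear functional of a single \(q_i^b\). If the indices returned by queries \(T_b,\dots,T_b+m-1\) are prescribed in advance, the method becomes a scheme in the sense of Theorem 4.1. Its output may be taken to be any one of the query points \(T_b,\dots,T_b+m\).

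There are at most \((m+1)(n+1)^m\) such schemes. If \(T_{b+1}\le T_b+m\), then one of them outputs a point within \(\eta_b^M\) of \(x^*(q^b)\). Conditioning on \(|\zeta^b|\le1\) multiplies probabilities by at most a constant. Hence
\[
\Pr(T_b<\infty,\ T_{b+1}\le T_b+m)=O(\eta_b\log(1/\eta_b)).
\]

*The efficiency.* These probabilities are summable, so almost surely \(T_b\ge bm-O(1)\). If some \(T_b\) is infinite, then \(e_+=0\) by (4.10). Otherwise, for \(T_b\le N<T_{b+1}\), inequality (4.10) gives
\[
\log\log(3+1/\delta_N)\le b\log((s+1)M)+O(1).
\]
Thus, almost surely,
\[
e_+\le\frac{\log((s+1)M)}{m}\le\frac{\log R+C_0\log\log n+C_0\log s}{W}.
\]
By Fubini's theorem, some fixed \(f\) satisfies this for almost every seed.

*The case \(d=0\).* Let \(g\) be the function (4.9) constructed with one piece and smoothness \(s+1\). Let \(c_1,\dots,c_{n+1}\) be the vertices of a simplex centered at \(0\) in \(\mathbb R^n\), and put \(f_i(x)=c_i^T\nabla g(x)+|x|^2\). For small \(r_1\) these pieces are strongly convex and agree at the minimizer of \(g\), where their gradients are close to the \(c_i\). Their maximum therefore lies in \(\mathcal F(n,n+1,s)\), has the same minimizer as \(g\), and satisfies (4.10). Each of its values is obtained from one of the stronger queries to \(g\). The values of \(W\) and \(R\) for \(p=1\) and \(p=n+1\) differ by factors \(1+O(1/n)\), so the bound carries over after enlarging \(C_0\). \(\square\)

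## 5. The linearly constrained case

Now let \(f\) be minimized over a known polyhedron \(\Omega\), and let \(\delta_N\) refer to feasible points only. Assume that \(f\) is continuous on \(\Omega\), with bounded level sets and a unique minimizer \(x^*\) there. Let \(\Gamma\) be the face containing \(x^*\) in its relative interior. Assume that the restriction of \(f\) to \(\Gamma\) satisfies Assumption 2.1. The active constraint normals may be linearly dependent, and no condition is placed on their multipliers.

As in [14], infeasible points are assigned the value \(+\infty\) without being evaluated. Algorithm F starts from a feasible point and uses a sequence dense in \(\Omega\) in step 3.

Each stage first forms the affine space on which all constraints with residual at most \(\sqrt\eta\) at \(x\) hold with equality. The run is performed in orthonormal coordinates of that space, starting from the projection of \(x\). It fails if the space is empty or a single point, or if an infeasible point is met. The test (3.3) is unchanged.

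**Theorem 5.1.** *Under these assumptions, both efficiency bounds of Theorem 1.1 hold with \(n=\dim\Gamma\ge n_0\). The method is not told \(\Gamma\). The bound on \(e_+\) holds for every given \(\Omega\) and \(\Gamma\), with a convex objective function.*

*Proof.* Let \(|x-x^*|\le3\eta\) with \(\eta\) small. The selected constraints are then exactly those active at \(x^*\), so the run takes place in the affine hull of \(\Gamma\). Projection does not increase the distance to \(x^*\). All points of the run lie near \(x^*\) in that hull and so are feasible. The proof of part (i) now applies without change.

For part (ii), construct the function of section 4.4 on the affine hull of \(\Gamma\), and call it \(g\). Place the origin in the relative interior of \(\Gamma\), and take \(r_1\) so small that the minimizer also lies there. Let \(\Pi\) be the orthogonal projection onto the hull, and let \(\sigma(x)\) be the sum of the slacks of the inequalities active throughout \(\Gamma\).

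The function \(f=g\circ\Pi+\sigma\) is convex and satisfies the assumptions. Each evaluation of \(f\) amounts to one evaluation of \(g\). On \(\Omega\) we have \(f(x)-f(x^*)\ge g(\Pi x)-\min g\), so the bound for \(g\) applies to \(f\). \(\square\)

## 6. Concluding remarks

The optimal order of derivative-free methods at a nondegenerate max-type minimizer has been found, asymptotically in the dimension. A method conforming to the template of [14] attains it. Neither the template nor its steps to frame points need cost any speed to leading order.

The result also shows which structural information is valuable. For \(d\ge1\) the lower bound allows the method to learn the active index, and even to evaluate any one piece of its choice. Neither ability improves the leading term. In contrast, suppose one evaluation returns all \(p\) pieces. Shamanskii's device [15], applied with differences to the optimality conditions, then has local efficiency of order \(n^{-2}\log n\). For \(p\approx n/3\) that access saves a factor of order at least \(n\).

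The results assume exact values and describe the limit \(N\to\infty\) at fixed \(n\). The accuracy at which the limiting rate sets in has not been estimated, and Algorithm F is not designed for finite precision. The lower bound is for finite smoothness and does not cover classes restricted to \(C^\infty\) or analytic pieces. Degenerate minimizers are also not covered, nor are kinks with a nonpolyhedral subdifferential, such as those of a largest eigenvalue.
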